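# Root-n Estimation with Survey Data: Kish's Effective Sample Size Is the Limit on the Number of Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many covariates a survey regression can hold when the stratification may be informative and the coefficients need not be sparse. A population regression coefficient can be estimated at rate $n^{-1/2}$ if and only if $\limsup p/n_e<1$, where $p$ is the number of covariates and $n_e=(\sum w_i)^2/\sum w_i^2$ is Kish's effective sample size. Below the threshold we construct an estimator and derive its exact asymptotic risk, allowing for misspecification and non-Gaussian covariates. At or above it, no estimator attains the rate, even in a Gaussian population. Near the standard Gaussian population, the minimax risk is $1/(n_e-p)$. The usual survey-weighted estimator can lose the rate as soon as $p^2/n\to\infty$.

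**Keywords:** Survey weights, Informative sampling, Effective sample size, Many covariates, Debiased Lasso, Minimax risk

## 1 Introduction

Regressions on survey data are weighted so that they describe the population even when sampling depends on the outcome. The customary measure of the cost of weighting is the effective sample size $n_e$ of Kish (1965). It is derived for a weighted mean, and elsewhere it serves as a rule of thumb.

Jasiak and Tuvaandorj (2023), henceforth JT, adapt the debiased Lasso of Xia et al. (2023) to survey-weighted generalized linear models. Their estimator inverts the full weighted Hessian. Its theory requires $p^2/n\to0$, while their simulations go up to $p/n=1/2$. The weights enter the conditions only through unspecified constants. We ask whether the weights themselves limit the number of covariates, and where that limit lies.

We answer this for linear regression without sparsity, in three results. First, the JT estimator has a bias of order $p/n$ under informative stratification. Second, a different estimator is root-$n$ consistent whenever $p/n_e$ stays below one. Third, no estimator can go further, and ours attains the local minimax constant. Thus $n_e-p$ is the exact survey counterpart of the residual degrees of freedom $n-p$.

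The closest studies concern i.i.d. samples. Least squares tolerates proportionally many covariates when the errors have approximately zero conditional mean (Cattaneo et al., 2018), a property that informative strata destroy. For misspecified regressions, Chang et al. (2023) obtain root-$n$ inference for $p=o(n^{2/3})$. Higher-order influence functions (Robins et al., 2008; Liu et al., 2017) handle unknown Gram matrices of dimension $n$ divided by a power of $\log n$. Chen et al. (2024) treat proportional dimensions when the covariance is known or the design is Gaussian. Bradic et al. (2019) give thresholds under approximate sparsity.

For unequal sampling probabilities, Niu et al. (2025) describe the bias of an inverted Gram matrix and correct it using population leverage scores. With equal leverages, their correction is defined for $p<n/\max_iw_i$, which is at most $n_e$, and their guarantee requires $n\gtrsim p\log p$. To our knowledge, neither side of the threshold at $n_e$ has been established before.

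Several ingredients are borrowed. Unbiased estimation of matrix polynomials by chains of distinct observations appears in Robins et al. (2008) and Kong and Valiant (2018). Sums over self-avoiding walks reach sharp thresholds in community detection (Massoulié, 2014; Hopkins and Steurer, 2017). Our lower bound controls a posterior mean by finding a smaller variable with the same posterior mean, in the spirit of Sohn and Wein (2025).

Section 2 describes the model and Section 3 states the results. Section 4 discusses survey design, and Section 5 concludes. The proofs are in the appendices.

**Notations and terminology.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms, and $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$ for the sub-exponential and sub-Gaussian norms. A star denotes conjugate transposition, and $(n)_k=n(n-1)\cdots(n-k+1)$. TV is total variation distance. The positive constants $c,C$ may change between lines.

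## 2 Model

Each population unit has a vector $z=(x',y)'$, with $x\in\mathbb R^p$, and a stratum label $j\in\{1,\dots,J\}$. Stratum $j$ has known share $q_j$, and $z$ has law $P_j$ within it. Expectations under $P_j$ and under $P=\sum_jq_jP_j$ are denoted by $\mathrm E_j$ and $\mathrm E$.

We observe $n_j$ draws from each $P_j$, all independent, and $n=\sum_jn_j$. Observation $i$ has label $j(i)$ and weight $w_i=nq_{j(i)}/n_{j(i)}$. Put

$$\nu_j\equiv\frac{q_j^2}{n_j},\qquad n_e\equiv\frac{(\sum_iw_i)^2}{\sum_iw_i^2}=\frac1{\sum_j\nu_j}.$$

Then $\min_jn_j\le n_e\le n$. This is the standard stratified sampling of Wooldridge (2001) and JT, except that the strata may also depend on design variables outside $z$. The analyst sees the labels but does not know how they relate to $z$.

The target is $\rho_0=a'\theta_0$, where $a$ is a given unit vector and

$$H\equiv\mathrm E[xx'],\qquad\theta_0\equiv H^{-1}\mathrm E[xy].$$

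Let $\varepsilon\equiv y-x'\theta_0$ and $u\equiv a'H^{-1}x$. For $f,g\in\{u,\varepsilon\}$, define

$$\sigma_{fg}\equiv\sum_j\nu_j\mathrm E_j[fg],\qquad V_0\equiv\sum_j\nu_j\mathrm{Var}_j(u\varepsilon).$$

Here $V_0$ is the familiar asymptotic variance of weighted least squares for fixed $p$.

## 3 Estimation with many covariates

The distributions and the dimension may change with $n$, subject to the following conditions with fixed constants.

**Assumption 1.**

(a) $q_j\ge C_l$ and $n_j\ge C_ln$ for all $j$, where $C_l>0$.

(b) The eigenvalues of $H$ lie in $[\lambda_l,\lambda_u]\subset(0,\infty)$, and $\mathrm E[y^4]\le C_u$.

(c) In the population, $\|x'Mx-\mathrm{tr}(MH)\|_{\psi_1}\le C_u\|M\|_F$ for every matrix $M$.

By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), part (c) covers bounded linear transformations of independent, centered, uniformly sub-Gaussian variables, with or without an intercept. It excludes large sets of rare dummies. Nothing is assumed about the form of $\mathrm E[y|x]$ or about how the strata depend on $z$.

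### 3.1 Debiased Lasso

Under squared error loss, one Newton step from any starting point gives the minimizer. The debiased Lasso in equation (3.33) of JT therefore equals $\tilde\theta=(\sum_iw_ix_ix_i')^{-1}\sum_iw_ix_iy_i$ for every penalty level.

**Proposition 3.1 (Bias of the weighted estimator).** *If Assumption 1 holds and $p/n\to0$, then*

$$a'\tilde\theta-\rho_0=\frac1n\sum_iw_iu_i\varepsilon_i-p\,\sigma_{u\varepsilon}+O_p\big((p/n)^{3/2}\big)+o_p(n^{-1/2}).$$

Appendix A.1 contains the proof. The bias term vanishes under equal weights, or when $\mathrm E_j[\varepsilon|x]=0$ for every $j$.

Correct specification in the population does not suffice. Take $z\sim N(0,I)$, let $a$ select the first coefficient, and stratify by the sign of $x_1y$. Then $\sigma_{u\varepsilon}=(n_1^{-1}-n_2^{-1})/(2\pi)$. With $n_2=2n_1$, the bias is negligible only if $p^2/n\to0$, which is the condition of JT.

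### 3.2 Estimation below the threshold

Set $\gamma=1/\lambda_u$ and fix a number of steps $T$. Draw $T$ labels independently with probabilities $q_j$. For each label, draw a sampled unit from that stratum, uniformly and without replacement. Call these units $I_1,\dots,I_T$, and let $\mathrm E_I$ average over the draws with the data held fixed. With $A_i\equiv I-\gamma x_ix_i'$, define

$$\hat\rho\equiv\gamma\sum_{t=0}^{T-1}\mathrm E_I\big[a'A_{I_1}\cdots A_{I_t}x_{I_{t+1}}y_{I_{t+1}}\big].\tag{3.1}$$

Equivalently, run $T$ steps of stochastic gradient descent from zero without reusing an observation, and average over all such runs.

**Proposition 3.2 (Risk below the threshold).** *Let Assumption 1 hold and $p\le\bar\kappa n_e$ for a fixed $\bar\kappa<1$. There is a constant $C_0$ such that, for $C_0\log n\le T\le\log^2n$,*

$$\mathrm E(\hat\rho-\rho_0)^2=V_0+\frac{p\,(\sigma_{uu}\sigma_{\varepsilon\varepsilon}+\sigma_{u\varepsilon}^2)}{1-p/n_e}+o(n^{-1}).\tag{3.2}$$

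*The remainder is uniform under these conditions. In particular, the risk is $O(n^{-1})$.*

Appendix A.2 contains the proof. It decomposes the error into orthogonal sums over chains of distinct observations. From length two onward, each additional observation multiplies the variance by $p/n_e$. The resulting geometric series gives the denominator in (3.2).

The estimator can be approximated in polynomial time by a form of color-coding (Alon et al., 1995). For term $t\ge1$, take $t+1$ disjoint random groups of size $\lfloor n_j/(t+1)\rfloor$ from each stratum. Let $\hat H_1,\dots,\hat H_t$ be the weighted Gram matrices of the first $t$ groups. With independent random signs $\epsilon_r$, multiply

$$\frac{\epsilon_1\cdots\epsilon_t}{t!}\,a'\Big(\sum_{r\le t}\epsilon_r(I-\gamma\hat H_r)\Big)^t$$

by the weighted mean of $xy$ in the last group. Given the data, this is unbiased for the $t$-th expectation in (3.1). The displayed vector has norm at most $e^t(1+4\gamma\|\hat H\|_2)^t$, where $\hat H$ is the full weighted Gram matrix. Polynomially many draws therefore suffice when $T=O(\log n)$, although the exponent can be large.

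### 3.3 Lower bound

Let $\mathcal G(\delta)$ consist of all $(P_1,\dots,P_J)$ such that

$$\sum_jq_jP_j=N(0,\Gamma),\qquad\|\Gamma-I\|_2\le\delta,\qquad\max_j\mathrm{TV}\big(P_j,N(0,I)\big)\le\delta$$

for some $\Gamma$. In this class the population regression is linear and homoskedastic, and the strata are only slightly informative. Let $\rho_0$ be the first coefficient, and define

$$R_n(\delta)\equiv\inf_{\check\rho}\sup_{\mathcal G(\delta)}\mathrm E(\check\rho-\rho_0)^2,$$

where the infimum is over all estimators.

**Proposition 3.3 (Lower bound).** *Let Assumption 1(a) hold, let $p/n_e\to\kappa\in[0,\infty]$, and fix $\delta\in(0,1/2]$.*

*(a) If $\kappa<1$, then $\liminf_n n_eR_n(\delta)\ge1/(1-\kappa)$.*

*(b) If $\kappa\ge1$, then $nR_n(\delta)\to\infty$. Moreover, for every $A>0$,*

$$\liminf_n\,\inf_{\check\rho}\sup_{\mathcal G(\delta)}\Pr\big[n^{1/2}|\check\rho-\rho_0|>A\big]\ge1/2.$$

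Appendix A.3 contains the proof. The least favorable coefficient vectors are dense, so the bound makes no claim about sparse models.

**Corollary 3.4.** *Let Assumption 1(a) hold, and let the constants in parts (b) and (c) be loose enough to admit $\mathcal G(1/2)$.*

*(a) The first coefficient has a uniformly root-$n$ consistent estimator under Assumption 1 if and only if $\limsup p/n_e<1$.*

*(b) If $p/n_e\to\kappa<1$, then*

$$\lim_{\delta\downarrow0}\limsup_n\big|(n_e-p)R_n(\delta)-1\big|=0,$$

*and $\hat\rho$ attains this local minimax risk.*

Appendix A.4 contains the proof. The same threshold governs uniformly valid confidence intervals of length $O(n^{-1/2})$ at any level above one half. Below it they follow from (3.2) and Chebyshev's inequality. At or above it, their midpoints would contradict Proposition 3.3(b).

## 4 Survey design

Suppose that the population is standard Gaussian and the labels are known to be independent of $z$. Unweighted least squares then has variance $1/(n-p-1)$. By Corollary 3.4, guarding against slightly informative strata multiplies this asymptotically by

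$$\frac{n-p}{n_e-p}.\tag{4.1}$$

For $p=o(n)$ this is Kish's design effect $n/n_e$, but it diverges as $p$ approaches $n_e$. Between $n_e$ and $n$, root-$n$ precision depends on assumptions beyond ours, such as ignorable sampling or sparsity.

In the first simulation design of JT, the shares are $0.1,0.2,0.3,0.4$ and each stratum has 50 observations. Thus $n=200$ and $n_e\approx167$. Kish's design effect is $1.2$, whereas (4.1) equals $1.5$ at $p=100$ and $3$ at $p=150$.

The threshold can exceed every stratum's sample size, so no within-stratum regression needs to be estimable. On the other hand, $n_e\le n_j/q_j^2$ for every $j$. One undersampled stratum therefore caps the number of covariates, however much data the other strata supply.

With one stratum, Proposition 3.2 gives root-$n$ estimation of misspecified regression coefficients whenever $\limsup p/n<1$.

## 5 Conclusion

Kish's effective sample size is the exact limit on the dimension of a dense survey regression that can be estimated at the parametric rate. Below the limit, it also determines the local minimax risk. We have not established a studentized central limit theorem for $\hat\rho$, the optimal rate above the threshold, or an extension to the logit model.

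## A Proofs

Let $\Sigma_j\equiv\mathrm E_j[xx']$, and define

$$Z_i\equiv x_ix_i'-\Sigma_{j(i)},\qquad r_i\equiv x_iu_i-\mathrm E_{j(i)}[xu],\qquad s_i\equiv x_i\varepsilon_i-\mathrm E_{j(i)}[x\varepsilon].$$

*Whitening* means replacing $x$ by $H^{-1/2}x$ and $a$ by $H^{-1/2}a$. It preserves $u$, $\varepsilon$, $\rho_0$ and, up to constants, Assumption 1. After whitening, $H=I$ and $r_i=Z_ia$.

For a set $S$ containing $k_j$ sampled units from each stratum $j$, put

$$\omega(S)\equiv\prod_j\frac{q_j^{k_j}}{(n_j)_{k_j}}.$$

This is the probability that $|S|$ specified positions of $(I_1,\dots,I_T)$ hold a given ordering of $S$. Hence $\sum_{|S|=k}\omega(S)=1/k!$. For $|S|\le\log^2n$,

$$\sum_{i\notin S:\,j(i)=j}\omega(S\cup i)^2=\omega(S)^2\frac{q_j^2}{n_j-k_j}=\omega(S)^2\nu_j\big(1+O(|S|/n)\big).\tag{A.1}$$

### A.1 Proposition 3.1

Whiten, and put $D=n^{-1}\sum_iw_iZ_i$ and $\bar s=n^{-1}\sum_iw_is_i$. Since $\sum_jq_j\mathrm E_j[x\varepsilon]=0$,

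$$a'\tilde\theta-\rho_0=a'\bar s-a'D\bar s+a'D(I+D)^{-1}D\bar s.$$

The first term is $n^{-1}\sum_iw_iu_i\varepsilon_i$. The Gram matrix of independent, uniformly sub-Gaussian vectors is within $O_p(\sqrt{p/n})$ of its mean in spectral norm (JT, Lemma 3.4). Also $\mathrm E\|\bar s\|^2\le Cp/n$. The third term is therefore $O_p((p/n)^{3/2})$.

Finally, $a'D\bar s=n^{-2}\sum_{l,i}w_lw_ir_l's_i$. By Lemma B.1, its off-diagonal part has mean zero and variance $O(p/n^2)$. Its diagonal part has mean $p\sigma_{u\varepsilon}+O(\sqrt p/n)$ and variance $O(p^2/n^3)$. □

### A.2 Proposition 3.2

We expand the error into orthogonal terms, bound them geometrically, and then evaluate each fixed order.

**Step 1: Orthogonal expansion.** Substitute $\gamma x_iy_i=(I-A_i)\theta_0+\gamma x_i\varepsilon_i$ in (3.1). The first part telescopes, so

$$\hat\rho-\rho_0=\gamma\sum_{t<T}\mathrm E_I[a'A_{I_1}\cdots A_{I_t}x_{I_{t+1}}\varepsilon_{I_{t+1}}]-\mathrm E_I[a'A_{I_1}\cdots A_{I_T}\theta_0].$$

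Let $\bar A=I-\gamma H$. For $|S|=k$, define the symmetric matrix

$$Q_{t,S}\equiv(-\gamma)^k\sum_{(i_1,\dots,i_k)}\ \sum_{t_0+\dots+t_k=t-k}\bar A^{t_0}Z_{i_1}\bar A^{t_1}\cdots Z_{i_k}\bar A^{t_k}.$$

The first sum is over orderings of $S$, and the second is over nonnegative integers.

Expand each $A_i$ as $(I-\gamma\Sigma_{j(i)})-\gamma Z_i$, and $x_i\varepsilon_i$ as its stratum mean plus $s_i$. The labels at any set of positions are independent of the units drawn at the other positions. Averaging over those labels turns $I-\gamma\Sigma_j$ into $\bar A$ and $\mathrm E_j[x\varepsilon]$ into zero. Thus

$$\hat\rho-\rho_0=\sum_{1\le|S|\le T}\omega(S)\sum_{i\in S}s_i'\Big(\gamma\sum_{t<T}Q_{t,S\setminus i}\Big)a-\sum_{|S|\le T}\omega(S)\theta_0'Q_{T,S}a.\tag{A.2}$$

A term indexed by $S$ has mean zero in each unit of $S$, given the others. Terms with different sets are therefore orthogonal.

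**Step 2: Geometric bounds.** For complex $\xi$, let $G(\xi)=\gamma H(I-\xi\bar A)^{-1}$, so that $G(1)=I$. Choose $\delta_0\in(0,\gamma\lambda_l/2)$ and $\varrho\in(0,1)$ with

$$(1+\delta_0)^2\Big(1-\frac{\delta_0}{\gamma\lambda_l}\Big)^{-2}\bar\kappa<\varrho^2.$$

For $|\xi|\le1+\delta_0$ and any eigenvalue $\lambda$ of $H$, we have $|1-\xi(1-\gamma\lambda)|\ge\gamma\lambda-\delta_0$. Hence $G$ is analytic on this disk, and $\|G(\xi)\|_2\le(1-\delta_0/(\gamma\lambda_l))^{-1}\le2$. Summing geometric series gives

$$\gamma\sum_{t\ge0}\xi^tQ_{t,S}a=(-\xi)^{|S|}H^{-1/2}m_S(\xi).\tag{A.3}$$

Here $m_S(\xi)$ is the vector in Lemma B.2, built from the whitened $Z_i$, the matrix $G(\xi)$ and $b=G(\xi)H^{-1/2}a$.

Apply that lemma with $M=B$, using $\mathrm{tr}(G^*BG)\le\|G\|_2^2(p+C\sqrt p)$. Induction gives $(1+\delta_0)^{2k}e_k(B)\le C\varrho^{2k}$ for $k\le T$, uniformly on $|\xi|=1+\delta_0$. The additive error in the lemma is absorbed because $T\le\log^2n$. Cauchy's formula, Minkowski's inequality and $B\succeq cI$ now yield

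$$\Big(\sum_{|S|=k}\omega(S)^2\mathrm E\|Q_{t,S}a\|^2\Big)^{1/2}\le C(1+\delta_0)^{-t}\varrho^k,\qquad k\le T,\ t\ge0.\tag{A.4}$$

Choose $C_0$ so that $(1+\delta_0)^{-T}\le1/n$. The last sum in (A.2) is then $O(1/n)$ in $L^2$.

For any vectors $b_S$ depending only on the units in $S$, Cauchy–Schwarz and (A.1) give

$$\sum_{|S|=k}\omega(S)^2\mathrm E\Big(\sum_{i\in S}s_i'b_{S\setminus i}\Big)^2\le\frac{Ck}n\sum_{|S|=k-1}\omega(S)^2\mathrm E\|b_S\|^2.\tag{A.5}$$

By (A.4) and (A.5), extending the sum over $t$ in (A.2) to infinity changes it by $o(n^{-1/2})$ in $L^2$.

From now on, use whitened coordinates. Let $N_S$ be the sum of $Z_{i_1}\cdots Z_{i_k}$ over orderings of $S$, with $N_\emptyset=I$. Put $F_S=\sum_{i\in S}a'N_{S\setminus i}s_i$. Evaluating (A.3) at $\xi=1$, we obtain

$$\mathrm E(\hat\rho-\rho_0)^2=\sum_{k=1}^TU_k+o(n^{-1}),\qquad U_k\equiv\sum_{|S|=k}\omega(S)^2\mathrm EF_S^2\le\frac{Ck\varrho^{2k}}n.\tag{A.6}$$

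**Step 3: Terms of fixed order.** We have $U_1=V_0$. Fix $k\ge2$, and let the constants depend on $k$. For $|S|=k$,

$$F_S=\sum_{l\ne i\in S}X_{li},\qquad X_{li}\equiv r_l'N_{S\setminus\{l,i\}}s_i.$$

We first show that

$$\mathrm E[X_{li}X_{l'i'}]=O(p^{k-3/2})\quad\text{if }\{l,i\}\ne\{l',i'\}.\tag{A.7}$$

Expand both factors into single chains. Some endpoint $h$ of the first chain is interior to the second. The first chain is $s_h'b$ or $r_h'b$, where $b$ does not involve $h$ and $\mathrm E\|b\|^2\le Cp^{k-1}$ by Lemma B.1(c). The two cases are treated identically, so take $s_h'b$.

The second chain is $L'Z_hR$. The vectors $L,R$ involve disjoint sets of $k_1,k_2\ge1$ units, with $k_1+k_2=k-1$. Lemma B.1 gives

$$\|\mathrm E[LL']\|_2\le Cp^{k_1-1},\qquad\|\mathrm E[RR']\|_2\le Cp^{k_2-1}.$$

Integrating the product of the chains over unit $h$ leaves $\sum_{e=1}^pb_eL'M_eR$, where $M_e=\mathrm E[s_{he}Z_h]$. Cauchy–Schwarz and Lemma B.1(a) show that $\|M_e\|_F\le C$. Since $L$ and $R$ are independent,

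$$\sum_e\mathrm E(L'M_eR)^2\le Cp\cdot p^{k_1+k_2-2}=Cp^{k-2}.$$

Another application of Cauchy–Schwarz proves (A.7).

For coinciding endpoint sets, put $N=N_{S\setminus\{l,i\}}$. Then

$$\mathrm EX_{li}^2=\mathrm E\,\mathrm{tr}\big(N\mathrm E[s_is_i']N\mathrm E[r_lr_l']\big),\qquad\mathrm E[X_{li}X_{il}]=\mathrm E\,\mathrm{tr}\big(N\mathrm E[s_ir_i']N\mathrm E[s_lr_l']\big).$$

By Lemma B.1(b), each covariance matrix here is a multiple of $I$ plus a matrix $\Delta$ with $\|\Delta\|_F\le C$. Applying Lemma B.1(c) column by column gives $\mathrm E\|N\|_F^2\le Cp^{k-1}$ and $\mathrm E\|N\Delta\|_F^2\le Cp^{k-2}$. Consequently,

$$\mathrm E[X_{li}^2+X_{li}X_{il}]=\Big(\mathrm E_{j(l)}[u^2]\,\mathrm E_{j(i)}[\varepsilon^2]+\mathrm E_{j(l)}[u\varepsilon]\,\mathrm E_{j(i)}[u\varepsilon]\Big)\mathrm E\|N\|_F^2+O(p^{k-3/2}).$$

Since $\sum_{|S|=k}\omega(S)^2=O(n^{-k})$, all the error terms contribute $O(n^{-3/2})$ to $U_k$. Using (A.1) twice,

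$$U_k=\big(\sigma_{uu}\sigma_{\varepsilon\varepsilon}+\sigma_{u\varepsilon}^2+O(n^{-3})\big)\sum_{|S|=k-2}\omega(S)^2\mathrm E\|N_S\|_F^2+O(n^{-3/2}).\tag{A.8}$$

**Step 4: Summing the series.** For fixed $r\ge1$, Lemma B.2 with $G=I$ gives $e_r(I)=(p/n_e)^rb'Bb+o(1)$, uniformly over real unit vectors $b$. Sum this over an orthonormal basis. The sum in (A.8) is then $p(p/n_e)^{k-2}+o(n)$, which also holds for $k=2$. Hence

$$U_k=p(p/n_e)^{k-2}(\sigma_{uu}\sigma_{\varepsilon\varepsilon}+\sigma_{u\varepsilon}^2)+o(n^{-1}).$$

The bound in (A.6) justifies summation over $k$, and (3.2) follows. □

### A.3 Proposition 3.3

We connect the first covariate to the outcome through a chain of hidden random directions. We then bound the Fisher information that remains after averaging over those directions.

Let $\kappa_0=\min(\kappa,1)$. Fix an integer $k\ge0$, taking $k=0$ if $\kappa=0$, and put $\tau_k=\sum_{l=0}^k\kappa_0^l$. Fix a small $\eta>0$. In this proof, $C$ may depend on $k$, $\kappa_0$ and $C_l$, but not on $\eta$. Limits in $n$ are taken with $k$ and $\eta$ fixed.

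**Step 1: The family of populations.** Let $d=\min(p-1,\lfloor n_e\rfloor)$, so that $d/n_e\to\kappa_0$. Choose $d$ covariates other than the first, and call them the nuisance coordinates. Let $v_0$ and $v_{k+1}$ be the coordinate vectors of $x_1$ and $y$ in $\mathbb R^{p+1}$. Draw $v_1,\dots,v_k$ independently in the nuisance coordinates, with density proportional to

$$\exp(-d\|v\|^2/2)\,\chi(v)^2,\qquad\chi(v)\equiv\min\{1,(3-\|v\|)_+\}.$$

Write $W=(v_0,\dots,v_{k+1})$ and $\alpha_l=(\kappa_0/\eta)^l$. For $|t|\le n^{-1/3}$, let $K$ be the symmetric matrix whose nonzero entries are

$$K_{ll}=3\eta\ \ (0\le l\le k+1),\qquad K_{l,l+1}=-\eta\ \ (0\le l<k),\qquad K_{l,k+1}=t\alpha_l\ \ (0\le l\le k).$$

For large $n$, $K$ is positive definite. Hence $\Gamma\equiv I+WKW'\succeq I$, and $\mathrm{tr}(\Gamma-I)\le C\eta$.

Let $f$ and $\varphi$ be the densities of $N(0,\Gamma)$ and $N(0,I)$. Give stratum $j$ the density

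$$f_j\equiv\varphi+c_j(f-\varphi),\qquad c_j\equiv n_eq_j/n_j\in[C_l^2,C_l^{-1}].$$

We write $f_i,c_i$ for the values in the stratum of unit $i$. Then

$$\sum_jq_jc_j=1,\qquad\sum_{i=1}^nc_i^2=n_e.\tag{A.9}$$

The first identity makes the population density exactly $f$.

Since $\Gamma\succeq I$, we have $f/\varphi\ge(\det\Gamma)^{-1/2}\ge1-C\eta$. This implies $\int|f-\varphi|\le C\eta$. Moreover, $f_j/f=c_j+(1-c_j)\varphi/f$. For small $\eta$, therefore, each $f_j$ is a positive density and

$$f/f_j\le C,\qquad\int(f/f_j-1)^2f\le C\eta.\tag{A.10}$$

The whole family lies in $\mathcal G(\delta)$ when $\eta$ is small enough.

Let $W_x$ and $K_x$ be the parts of $W$ and $K$ indexed by $0,\dots,k$, and let $\alpha=(\alpha_0,\dots,\alpha_k)'$. Solving the population normal equations gives

$$\rho_0=t\big[(I+K_xW_x'W_x)^{-1}\alpha\big]_0.$$

Define $\beta\equiv[(I+K_x)^{-1}\alpha]_0$. The Neumann series gives $[(I+K_x)^{-1}]_{0l}=\eta^l(1+O(\eta))$. If $k\ge1$, then $\mathrm E_W\|W_x'W_x-I\|_F^2=O(1/d)$. If $k=0$, this difference vanishes. Thus, uniformly in $t$,

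$$|\beta-\tau_k|\le C\eta,\qquad\mathrm E_W(\rho_0-t\beta)^2=o(n^{-1}).\tag{A.11}$$

**Step 2: Derivatives of the likelihood.** Let $L=\prod_if_i(z_i)$ and $g_t=\mathrm E_WL$. Introduce formal variables $\zeta_{ib}$, one for each coordinate $b$ of each observation $i$. Give real polynomials in these variables the norm of Lemma B.3.

Write $\pi=\sum_S\pi_S$, where $\pi_S$ collects the monomials that involve exactly the units in $S$. Define

$$\mathcal D[\pi]\equiv\sum_S\Big(\pi_S(\partial)\prod_{i\in S}f(z_i)\Big)\prod_{i\notin S}f_i(z_i),$$

where $\pi_S(\partial)$ replaces $\zeta_{ib}$ by $\partial/\partial z_{ib}$. In particular, $\mathcal D[1]=L$. All polynomials below have degree at most $D\equiv2k+4$. We claim that

$$\int\mathcal D[\pi]^2/L\le(1+C\sqrt\eta)\|\pi\|^2.\tag{A.12}$$

Different sets $S$ contribute orthogonal terms, because $\mathcal D[\pi_S]$ integrates to zero in each $z_i$ with $i\in S$. For one set, let $h=\pi_S(\partial)f^{\otimes S}/f^{\otimes S}$, a polynomial of degree at most $D$. Its contribution is $\mathrm E_f[h^2\prod_{i\in S}f/f_i]$.

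If $\Gamma=I$, orthogonality of the Hermite polynomials gives $\mathrm E_fh^2=\|\pi_S\|^2$. For $\Gamma\succeq I$, the density $f$ is a mixture of translates of $\varphi$, so Cauchy–Schwarz gives $\mathrm E_fh^2\le\|\pi_S\|^2$. Gaussian hypercontractivity states that $\mathrm E_fh^4\le9^D(\mathrm E_fh^2)^2$ (Janson, 1997, Chapter 5). By (A.10), $\mathrm E_f(\prod_{i\in S}f/f_i-1)^2\le C\eta$. Cauchy–Schwarz now proves (A.12).

For a function $Y$ of the data, write $\|Y\|_g^2=\int Y^2/g_t$. Since $(\mathrm E_W\mathcal D[\pi])^2/\mathrm E_WL\le\mathrm E_W(\mathcal D[\pi]^2/L)$,

$$\|\mathrm E_W\mathcal D[\pi]\|_g^2\le(1+C\sqrt\eta)\,\mathrm E_W\|\pi\|^2.\tag{A.13}$$

This holds also when the coefficients of $\pi$ depend on $W$.

If $\Gamma$ moves in the direction $b\tilde b'+\tilde bb'$, the derivative of $f$ is $(b'\nabla)(\tilde b'\nabla)f$. The derivative of $f_i$ is $c_i$ times this. Let $\Lambda_i$ multiply $\pi_S$ by $c_i$ if $i\notin S$, and by one otherwise. For fixed $\pi$, the derivative of $\mathcal D[\pi]$ is therefore

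$$\mathcal D\Big[\sum_i(b'\zeta_i)(\tilde b'\zeta_i)\Lambda_i\pi\Big].\tag{A.14}$$

**Step 3: A polynomial recursion.** Let $\bar\zeta_i$ be the nuisance part of $\zeta_i$. Define

$$h_i^0=c_i\zeta_{iy},\qquad m^r=\sum_i\bar\zeta_ih_i^r,\qquad h_i^{r+1}=d^{-1}\bar\zeta_i'\Lambda_im^r,\qquad\pi_r(v)=\sum_i(v'\zeta_i)h_i^r.$$

The polynomials $h_i^r$ and $m^r$ do not depend on $W$. Put $\Theta_r=\sum_i\|h_i^r\|^2$, so that $\Theta_0=n_e$. The squared norm of a vector of polynomials is the sum over its components.

Apply Lemma B.3 to each component of $m^r$ and sum. This gives

$$\|m^r\|^2\le(d+D)\Theta_r.$$

By (A.9), $\sum_i\|\Lambda_im^r\|^2\le(n_e+D)\|m^r\|^2$, since each monomial involves at most $D$ units. Also, $\Lambda_i$ does not change derivatives in the variables of unit $i$. Applying Lemma B.3 to each $h_i^{r+1}$ therefore gives

$$d^2\Theta_{r+1}\le(n_e+2D)\|m^r\|^2.$$

When $\kappa_0>0$, it follows that

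$$\Theta_r\le(1+o(1))\,n_e\kappa_0^{-r},\qquad r\le k+1.\tag{A.15}$$

When $k=0$, only $\Theta_0=n_e$ is needed below.

The $h_i^r$ contain no variable $\zeta_{i'1}$, so $\|\pi_r(v_0)\|^2=\Theta_r$. Lemma B.3 gives $\|\pi_r(v_{k+1})\|^2\le(1+D)\Theta_r$. For $1\le l\le k$, we have $\pi_r(v_l)=v_l'm^r$, and rotational invariance gives $\mathrm E_W\|\pi_r(v_l)\|^2\le9\|m^r\|^2/d$. By (A.13), the functions

$$Y_{r,l}\equiv\mathrm E_W\mathcal D[\pi_r(v_l)]$$

thus satisfy $\|Y_{r,l}\|_g\le C\sqrt n$.

**Step 4: The information bound.** By (A.14), $\partial_tg_t=\sum_{l=0}^k\alpha_lY_{0,l}$.

Fix $1\le l\le k$. For a nuisance coordinate $b$ and a smooth function $\Psi(W)$, integration by parts in the prior gives

$$\mathrm E_W[v_{lb}\Psi]=d^{-1}\mathrm E_W[\partial\Psi/\partial v_{lb}]+\mathrm E_W[\tilde v_{lb}\Psi],\qquad\tilde v_l\equiv2d^{-1}\nabla\log\chi(v_l).$$

The gradient of $\chi$ is bounded and vanishes on $\|v\|<2$. The factor $\chi^2$ in the prior then makes $\mathrm E_W\|\tilde v_l\|^2$ exponentially small in $d$.

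If $e_b$ is the coordinate vector of $b$, then $\partial\Gamma/\partial v_{lb}=\sum_{l'}K_{ll'}(e_bv_{l'}'+v_{l'}e_b')$. Take $\Psi=\mathcal D[m_b^r]$, use (A.14), and sum over $b$. For $r\le k$, this gives

$$Y_{r,l}=\sum_{l'=0}^{k+1}K_{ll'}Y_{r+1,l'}+\mathrm E_W\mathcal D[\tilde v_l'm^r].\tag{A.16}$$

The last term is $o(1)$ in $\|\cdot\|_g$, by (A.13).

Starting from $Y_{0,l}$, apply (A.16) up to $l+1$ times, stopping a branch when its second index reaches $0$ or $k+1$. Exactly one branch reaches $0$ within $l$ steps, and its coefficient is $(-\eta)^l$. Branches that reach $k+1$ contain a factor $t$, so their coefficients are $o(1)$. Every other branch has a coefficient of size at most $(3\eta)^{l+1}$. The number of branches is bounded in terms of $k$. Therefore

$$\Big\|\partial_tg_t-\mathrm E_W\mathcal D\Big[\sum_{l=0}^k(-\kappa_0)^l\pi_l(v_0)\Big]\Big\|_g\le(C\eta+o(1))\sqrt n.$$

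The polynomials $\pi_l(v_0)$ are homogeneous of distinct degrees, so they are orthogonal. By (A.15), the sum in brackets has squared norm

$$\sum_{l=0}^k\kappa_0^{2l}\Theta_l\le(1+o(1))n_e\tau_k.$$

Using (A.13) once more, the Fisher information of $g_t$ satisfies

$$\mathcal I\equiv\sup_{|t|\le n^{-1/3}}\|\partial_tg_t\|_g^2\le n_e\big(\tau_k+C\sqrt\eta+o(1)\big).\tag{A.17}$$

**Step 5: From information to risk.** Give $t$ the squared cosine prior on $[-n^{-1/3},n^{-1/3}]$, whose Fisher information is $O(n^{2/3})$. The van Trees inequality (Gill and Levit, 1995) gives, for every estimator,

$$\mathrm E(\check\rho-t\beta)^2\ge\frac{\beta^2}{\mathcal I+O(n^{2/3})}.$$

The maximum risk is at least the Bayes risk. Combining this with (A.11) and (A.17), and letting $\eta\downarrow0$, yields $\liminf n_eR_n(\delta)\ge\tau_k$. Letting $k\to\infty$ when $\kappa>0$ proves (a) and the first assertion of (b).

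Now suppose that $\kappa\ge1$, so $\tau_k=k+1$. Put $t_1=3A/(\beta\sqrt n)$. For small $\eta$ and large $n$,

$$\mathrm{TV}(g_0,g_{t_1})\le\tfrac12t_1\sqrt{\mathcal I}\le\frac{3A}{\sqrt{k+1}}.$$

At $t=0$ the target is zero. At $t=t_1$, (A.11) shows that $\sqrt n\rho_0\to3A$ in probability. The two mixture probabilities of $\{\sqrt n|\check\rho-\rho_0|>A\}$ consequently sum to at least $1-3A/\sqrt{k+1}-o(1)$. Letting $k\to\infty$ completes the proof. □

### A.4 Corollary 3.4

Sufficiency in (a) is Proposition 3.2. For necessity, apply Proposition 3.3(b) along a subsequence on which $p/n_e$ tends to a limit in $[1,\infty]$.

For (b), consider $\mathcal G(\delta)$. There $u$ and $\varepsilon$ differ from $x_1$ and $y$ by linear forms with coefficient norm $O(\delta)$. Unit linear forms have bounded eighth moments under each $P_j$. Cauchy–Schwarz and the total variation constraint then show that

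$$\big(\mathrm E_j[u^2],\ \mathrm E_j[\varepsilon^2],\ \mathrm E_j[u\varepsilon],\ \mathrm{Var}_j(u\varepsilon)\big)=(1,1,0,1)+O(\sqrt\delta).$$

By (3.2), the risk of $\hat\rho$ is $(1+O(\sqrt\delta)+o(1))/(n_e-p)$, uniformly on $\mathcal G(\delta)$. Proposition 3.3(a) supplies the matching lower bound. □

## B Supplementary lemmas

The first two lemmas use whitened coordinates and Assumption 1. Define $B\equiv n_e\sum_j\nu_j\Sigma_j$.

**Lemma B.1.** *For every stratum $j$, matrix $M$, vector $b$, and $f,g\in\{1,u,\varepsilon\}$:*

*(a) Under $P_j$, $\|x'Mx-\mathrm{tr}M\|_{\psi_1}\le C\|M\|_F$ and $\|b'x\|_{\psi_2}\le C\|b\|$.*

*(b) $\|\mathrm E_j[xf]\|\le C$ and $\|\mathrm E_j[fg\,xx']-\mathrm E_j[fg]I\|_F\le C$.*

*(c) $\mathrm E\|Z_ib\|^2\le Cp\|b\|^2$.*

*(d) $cI\preceq B\preceq CI$ and $\mathrm{tr}B=p+O(\sqrt p)$.*

*Proof.* Since $P_j\le P/C_l$, population moment bounds transfer to each stratum. This proves the first part of (a), and $M=bb'$ gives the second.

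We have $\|\theta_0\|^2\le\mathrm E[y^2]$, so $f$ and $g$ have bounded fourth moments. Cauchy–Schwarz gives

$$|\mathrm E_j[f\,b'x]|\le C\|b\|,\qquad|\mathrm E_j[fg(x'Mx-\mathrm{tr}M)]|\le C\|M\|_F.$$

Taking suprema proves (b). Part (c) follows from $\mathrm E\|Z_ib\|^2\le\mathrm E[\|x_i\|^2(b'x_i)^2]$.

Finally, the coefficients $n_e\nu_j$ sum to one and are at least $C_l^2q_j$. Part (d) follows from $\sum_jq_j\Sigma_j=I$ and $\|\Sigma_j-I\|_F\le C$. □

The next lemma gives the cost of adding one observation to a chain. It treats all orderings together, which avoids a factorial loss.

**Lemma B.2.** *Let $p\le n$. Let $G$ and $b$ be a deterministic complex matrix and vector, with $\|G\|_2\le2$ and $\|b\|\le C$. Define*

$$m_\emptyset=b,\qquad m_S=\sum_{i\in S}GZ_im_{S\setminus i},\qquad e_k(M)=\sum_{|S|=k}\omega(S)^2\mathrm E[m_S^*Mm_S].$$

*For $M\in\{I,B\}$, $1\le k\le\log^2n$ and all large $n$,*

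$$\Big|e_k(M)-\frac{\mathrm{tr}(G^*MG)}{n_e}e_{k-1}(B)\Big|\le n^{-1/5}e_{k-1}(B)+\exp(-n^{1/5}).$$

*Proof.* Fix $S$ with $|S|=k$. Put $g_i=x_i'm_{S\setminus i}$ and $\tilde M=G^*MG$. Write $m_S=m_{S,1}-m_{S,2}$, where

$$m_{S,1}=\sum_{i\in S}Gx_ig_i,\qquad m_{S,2}=\sum_{i\in S}G\Sigma_{j(i)}m_{S\setminus i}.$$

The variables $x_i'\tilde Mx_l-1(i=l)\,\mathrm{tr}\tilde M$ have sub-exponential norm $O(\sqrt n)$. For $i=l$, apply Lemma B.1(a) to the real and imaginary parts. For $i\ne l$, conditioning on $x_l$ and using sub-Gaussianity bounds the $L^r$ norm by $Cr\sqrt p$.

Outside an event of probability $Ck^2\exp(-cn^{1/4})$, all these variables with $i,l\in S$ have modulus at most $n^{3/4}$. In that case,

$$\Big|m_{S,1}^*Mm_{S,1}-\mathrm{tr}\tilde M\sum_{i\in S}|g_i|^2\Big|\le kn^{3/4}\sum_{i\in S}|g_i|^2.\tag{B.1}$$

The left side is always bounded by $n(k!)^2C^k\prod_{i\in S}(1+\|x_i\|^2)^2$, whose second moment is at most $\exp(C\log^3n)$. By Cauchy–Schwarz and $\sum_{|S|=k}\omega(S)^2\le1$, the exceptional events contribute at most $\exp(-cn^{1/4})$ in total.

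The vector $x_i$ is independent of $m_{S\setminus i}$. Hence (A.1) gives

$$\sum_{|S|=k}\omega(S)^2\sum_{i\in S}\mathrm E|g_i|^2=\big(1+O(k/n)\big)\frac{e_{k-1}(B)}{n_e}.$$

Together with (B.1), this proves the assertion for $m_{S,1}$, with error $O(kn^{-1/4})e_{k-1}(B)+\exp(-cn^{1/4})$.

Finally, $\|m_{S,2}\|^2\le Ck\sum_{i\in S}\|m_{S\setminus i}\|^2$. By (A.1) and Lemma B.1(d), its contribution is $O(k/n)e_{k-1}(B)$. Cauchy–Schwarz bounds the cross term by $O(\sqrt{k/n})e_{k-1}(B)+\exp(-cn^{1/4})$. □

**Lemma B.3.** *For a real polynomial $\pi=\sum_\mu\pi_\mu\zeta^\mu$, put $\|\pi\|^2=\sum_\mu\mu!\,\pi_\mu^2$. For distinct variables $\zeta_1,\dots,\zeta_N$ and polynomials $h_1,\dots,h_N$, possibly in further variables,*

$$\Big\|\sum_{a\le N}\zeta_ah_a\Big\|^2\le\sum_{a\le N}\|h_a\|^2+\sum_{a,b\le N}\|\partial_bh_a\|^2.$$

*If $h$ has degree at most $D$, then $\sum_b\|\partial_bh\|^2\le D\|h\|^2$, where the sum is over all variables.*

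*Proof.* In the associated inner product, multiplication by $\zeta_a$ is adjoint to $\partial_a$. Therefore

$$\langle\zeta_ah_a,\zeta_bh_b\rangle=1(a=b)\|h_a\|^2+\langle\partial_bh_a,\partial_ah_b\rangle.$$

Summing and applying Cauchy–Schwarz proves the first claim. For the second, $\sum_b\|\partial_bh\|^2=\langle h,\sum_b\zeta_b\partial_bh\rangle$, and $\sum_b\zeta_b\partial_b$ multiplies each monomial by its degree. □
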